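# A Degree Count Identifies the Instantaneous Causal Structure of Structural Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural Hawkes processes allow an event to trigger others within the same recording interval. Qiao et al. (2023) state that the graph of these instantaneous effects is identifiable under causal sufficiency and faithfulness. The existing arguments either compare graphs within a Markov equivalence class, or recover a causal order recursively and then select parents. We give a shorter proof that does neither. As a function of the count $n$ of one event type, $n!$ times the joint probability is a geometric sequence times a polynomial. The degree of the polynomial is the sum of the counts of that type's children, so every directed edge can be read off at once. The proof does not use faithfulness, allows zero immigration at non-root types, and also identifies the parameters.

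## 1 Introduction

When events are recorded as counts over coarse time intervals, a cause and its effect often land in the same interval, and the timestamps no longer show which came first. Structural Hawkes processes (SHPs) [Qiao et al., 2023] model this by letting the rate of each event type depend linearly on the current counts of its parents. The main theorem of that paper, its Theorem 3, says that the distribution of the counts still determines the causal graph.

Conditional independence alone cannot prove this. For example, the two graphs in Table 1 are Markov equivalent. Their joint probabilities $p$, however, differ in a visible way. Fix $x_2$ and $x_3$, and view each formula as a function of $x_1$. Both are an exponential times a polynomial. The degree is $x_2+x_3$ in the first row, where $v_1$ has children $v_2$ and $v_3$. It is $x_3$ in the second, where the only child of $v_1$ is $v_3$.

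| Graph | $x_1!\,x_2!\,x_3!\;p(x)$ | Degree in $x_1$ |
|---|---|---|
| $v_2\leftarrow v_1\to v_3$ | $e^{-3-2x_1}(1+x_1)^{x_2+x_3}$ | $x_2+x_3$ |
| $v_2\to v_1\to v_3$ | $e^{-3-x_1-x_2}(1+x_2)^{x_1}(1+x_1)^{x_3}$ | $x_3$ |

*Table 1: Two Markov equivalent graphs, with all immigration rates and edge strengths equal to 1.*

The example raises two questions: 1) Does the degree list the children in every graph? 2) Is the degree determined by the distribution, whichever model produced it? Both answers are yes, each takes a few lines, and together they prove the theorem.

Section 2 describes the earlier proofs, Section 3 fixes the model, and Section 4 states the results. The complete proof of the main theorem is Section C of the supplementary material.

## 2 Related Work

Earlier proofs work with either conditional moments or the form of the likelihood.

**Identifiability by overdispersion.** Park and Raskutti [2015] proved that directed acyclic graphs (DAGs) with Poisson conditional distributions are identifiable, and Park and Park [2019] weakened the non-degeneracy condition. These results do not need faithfulness. They allow general positive rate functions, and so already cover the instantaneous SHP when all immigration rates are positive.

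This is the simplest earlier route that we know. It has four steps:

1. The law of total variance compares the conditional variance and mean of a node, given the nodes already ordered.
2. Non-degeneracy makes the inequality strict exactly when a parent is missing from the conditioning set.
3. An induction produces a causal order.
4. A further argument selects each node's parents from its predecessors.

**Identifiability by the form of the likelihood.** Qiao et al. [2023] use faithfulness to reduce to a Markov equivalence class. They then consider graphs that differ by reversing edges into one node, and compare second differences of the log-likelihoods. This parallels the differentiation of log-densities by Hoyer et al. [2008]. We take from their proof the idea of varying the count of a cause in the joint likelihood.

Two recent papers are also close to our argument. Song et al. [2026] split the second difference into a node's own contribution and that of its children. This gives a test for sinks, which they apply recursively before selecting parents by mixed differences. Gao et al. [2026] study the same structural equations as we do, with general non-degenerate noise. Their Lemma 9 conditions on one child taking a value $s\in\{0,1,2\}$ and all other nodes being zero. It expresses the parent's moment generating function through derivatives, of order at most $s$, of the one for $s=0$. This is a generating-function form of the polynomial factor used below. They derive a sink test from it, remove sinks recursively, and find the edges by regression.

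Our contribution is the proof. With Poisson noise, the degree of the polynomial factor is itself determined by the distribution, and it names all children of any node. No test for roots or sinks, recursion, or parent selection is then needed. The argument is specific to linear Poisson rates, and does not replace the results above for their wider model classes.

## 3 Structural Hawkes Processes

We first recall the instantaneous model and then write down its likelihood.

### 3.1 Instantaneous Causal Structure

Let $\mathcal G$ be a DAG on a finite set $\mathbf V$ of event types. Write $\mathbf{Pa}_v$ and $\mathbf{Ch}_v$ for the parents and children of $v$. The following is Definition 4 of Qiao et al. [2023], with the time index dropped.

**Definition 1 (Instantaneous model).** The parameters $\Theta=(\alpha,\mu)$ satisfy $\alpha_{u,v}>0$ if $u\to v$ and $\alpha_{u,v}=0$ otherwise. Also $\mu_v\ge0$, with $\mu_v>0$ whenever $\mathbf{Pa}_v=\emptyset$. The counts $X=(X_v)_{v\in\mathbf V}$ solve

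$$
X_v=\sum_{u\in\mathbf{Pa}_v}\ \sum_{i=1}^{X_u}\xi_i^{(u,v)}+\epsilon_v,\qquad v\in\mathbf V, \tag{1}
$$

where all the variables $\xi_i^{(u,v)}\sim\operatorname{Pois}(\alpha_{u,v})$ and $\epsilon_v\sim\operatorname{Pois}(\mu_v)$ are mutually independent.

Causal sufficiency is built into this definition: every $X_v$ is observed, and the noise variables of different types are independent. We use the conventions that $\operatorname{Pois}(0)$ is the point mass at zero and $0^0=1$.

### 3.2 Likelihood

Put $\lambda_v(x)=\mu_v+\sum_u\alpha_{u,v}x_u$. Sums of independent Poisson variables are Poisson, so $X_v$ given its parents is $\operatorname{Pois}(\lambda_v(X))$, and

$$
p(x):=\Pr(X=x)=\prod_{v\in\mathbf V}\frac{e^{-\lambda_v(x)}\,\lambda_v(x)^{x_v}}{x_v!}. \tag{2}
$$

Section A gives this routine derivation.

The full SHP also has lagged effects. Over $K$ intervals of known length $\Delta$, its likelihood is the same Poisson product, taken over pairs $(v,k)\in\mathbf V\times\{1,\dots,K\}$, with means

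$$
\lambda_{v,k}(x)=\Delta\mu_v+\Delta\sum_{u\in\mathbf V}\sum_{i=1}^{k}\phi_{u,v}\big((k-i)\Delta\big)\,x_{u,i}. \tag{3}
$$

Here $\mu_v\geq0$ and $\phi_{u,v}\ge0$. Its instantaneous graph has an edge $u\to v$ when $\phi_{u,v}(0)>0$.

## 4 Identifiability

The mechanism already appears with two variables. The first statement is Theorem 2 of Qiao et al. [2023].

**Theorem 1.** *Let $(X,Y)$ follow Definition 1 with graph $X\to Y$. Then no model of the form (1) with graph $Y\to X$ and nonnegative parameters has the same distribution.*

The reason is that $n!\Pr(X=n,Y=1)$ is geometric in $n$ under a backward model, whereas under the true model it has an extra linear factor. The general case needs no reduction to pairs, only a count of such factors.

**Theorem 2 (Main theorem).** *If two models $(\mathcal G,\Theta)$ and $(\hat{\mathcal G},\hat\Theta)$ of Definition 1 on $\mathbf V$ have the same distribution, then $\mathcal G=\hat{\mathcal G}$ and $\Theta=\hat\Theta$.*

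This contains Theorem 3 of Qiao et al. [2023]: the model class is the same, and neither model is required to be faithful.

The proof looks at where $x_u$ occurs in (2). Apart from $x_u!$ and the exponentials, it occurs as an *exponent* in the factor of $u$, and in the *base* of the factor of each child $v$. The exponent contributes a geometric sequence, while the base contributes a polynomial of degree $x_v$. The total degree $\sum_{v\in\mathbf{Ch}_u}x_v$ therefore depends on $x_v$ exactly when $u\to v$. Section C gives the details and does not use Theorem 1.

Treating each pair $(v,k)$ as a node extends the result to lagged effects.

**Corollary 3.** *Among SHPs with means (3) whose instantaneous graph is a DAG with $\mu_v>0$ at its roots, the joint distribution of the counts determines every $\mu_v$ and every $\phi_{u,v}(j\Delta)$ with $0\le j<K$.*

## 5 Conclusion

The instantaneous causal structure of an SHP can be read from the degrees of the polynomial factors in its likelihood. Beyond the Poisson formula, the argument needs only that a sequence $c^nP(n)$ determines the polynomial $P$. Like the original theorem, this is a statement about the exact distribution, and it gives no finite-sample guarantee.

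---

# Supplementary Material

Section A derives the likelihood. Sections B, C and D prove Theorem 1, Theorem 2 and Corollary 3. None of the cited results is used.

## A Derivation of the Likelihood

For a fixed vector $x$ of counts, let

$$
S_v(x)=\sum_{u\in\mathbf{Pa}_v}\sum_{i=1}^{x_u}\xi_i^{(u,v)}+\epsilon_v\ \sim\ \operatorname{Pois}(\lambda_v(x)).
$$

Different $v$ use disjoint sets of noise variables, so these sums are independent. By acyclicity, (1) has a unique solution. Hence $X=x$ if and only if $S_v(x)=x_v$ for all $v$, which gives (2).

The counts of the parents of $v$ depend only on the noise of proper ancestors of $v$, so they are independent of $S_v(x)$. Thus, given an event $X_{\mathbf{Pa}_v}=x_{\mathbf{Pa}_v}$ of positive probability, $X_v$ is $\operatorname{Pois}(\lambda_v(x))$.

## B Proof of Theorem 1

*Proof.* Write $\alpha=\alpha_{X,Y}>0$ and $f(n)=n!\Pr(X=n,Y=1)$. By (2),

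$$
f(n)=e^{-\mu_X-\mu_Y}\,(\mu_Xe^{-\alpha})^n\,(\mu_Y+\alpha n).
$$

Since $\mu_X>0$ and $(\mu_Y+2\alpha)^2-(\mu_Y+\alpha)(\mu_Y+3\alpha)=\alpha^2$, we have $f(2)^2>f(1)f(3)$. A backward model would give $f(n)=\Pr(Y=1)\,e^{-r}r^n$ with $r=\hat\mu_X+\hat\alpha_{Y,X}$, and hence $f(2)^2=f(1)f(3)$. ∎

## C Proof of Theorem 2

*Proof.* We recover the model from $p$. Fix $u\in\mathbf V$ and positive integers $x_v$ for $v\ne u$, and let $x_u=n\ge1$ vary. Then $\lambda_v(x)=b_v+\alpha_{u,v}n$, with $b_v$ independent of $n$. Every such rate is positive, because $v$ has either $\mu_v>0$ or a parent with a positive count. In particular $b_u=\lambda_u(x)>0$, as $\alpha_{u,u}=0$. So (2) reads

$$
f(n):=n!\,p(x)=c^{\,n}P(n),
$$

where

$$
c=b_u\,e^{-\sum_v\alpha_{u,v}}>0,\qquad
P(n)=e^{-\sum_v b_v}\prod_{v\ne u}\frac{(b_v+\alpha_{u,v}n)^{x_v}}{x_v!}>0 .
$$

Here $P$ is a polynomial in $n$, and

$$
\deg P=\sum_{v\in\mathbf{Ch}_u}x_v. \tag{4}
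$$

The distribution determines $f$. It therefore determines $c=\lim_{n\to\infty}f(n+1)/f(n)$, then $P(n)=f(n)/c^n$ for all $n\geq1$, and so $\deg P$. By (4), $u\to v$ if and only if this degree increases when $x_v$ is increased by one. Hence $p$ determines $\mathcal G$.

With $\mathcal G$ known, $p$ determines $\lambda_v(x)=\mathbb E[X_v\mid X_{\mathbf{Pa}_v}=x_{\mathbf{Pa}_v}]$ at every positive integer vector $x$. The conditioning is valid because $p(x)>0$. These values determine the affine function $\lambda_v$, whose coefficients are $\mu_v$ and the $\alpha_{u,v}$. ∎

## D Proof of Corollary 3

*Proof.* On $\mathbf V\times\{1,\dots,K\}$, give $(v,k)$ the immigration rate $\Delta\mu_v$. For $i\le k$, draw an edge $(u,i)\to(v,k)$ of strength $\Delta\phi_{u,v}((k-i)\Delta)$ whenever that number is positive.

No edge goes back in time, and the edges within each interval form a DAG, so this graph is acyclic. If $(v,k)$ is a root, then $v$ is a root of the instantaneous graph, so $\Delta\mu_v>0$. This is therefore a model of Definition 1, with rates (3). Theorem 2 identifies its parameters, and dividing them by $\Delta$ gives the claim. ∎
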